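# An Elementary Approach to Dimensionality Reduction in Bilinear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-agent planning problems can often be written as bilinear programs, whose difficulty depends on the dimensionality of the interaction. Petrik and Zilberstein showed how far this dimensionality can be reduced within a given error. We derive both their error bound and its maximality from two sign conditions on a single quadratic form. Their eigenvectors satisfy the conditions by inspection. So does the output of a greedy loop, which yields an equally good reduction without the spectral theorem or the singular value decomposition. The argument rests on the Cauchy–Schwarz inequality and a classical dimension count, each of which is itself a special case of the theorem.

## 1. Introduction

We give a short proof of the dimensionality reduction theorem for separable bilinear programs. These programs describe two agents that act under separate constraints and interact through a shared reward $x^{\mathsf T}Cy$. An important example is the transition-independent decentralized MDP (Becker, Zilberstein, Lesser, & Goldman, 2004). The successive approximation algorithm of Petrik and Zilberstein (2009) solves such programs quickly when few coordinates of $y$ enter the shared reward, so it pays to remove weak interactions first.

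Their Theorem 18 justifies this step. Discarding the eigenvectors of $C^{\mathsf T}C$ with eigenvalues at most $\bar\lambda$ changes the optimal value by at most $\sqrt{\bar\lambda}$, and no linear reduction that ignores the constraints can discard more. We regard it as their main theorem. The other two are a projection identity (Theorem 19) and a grid estimate (Theorem 21).

The shortest earlier proof that we know goes through the Eckart–Young–Mirsky theorem in the spectral norm (Eckart & Young, 1936; Mirsky, 1960). The textbook argument constructs a singular value decomposition (SVD), computes the norm of its tail, and finishes with a dimension count (Golub & Van Loan, 2013). Bandeira, Singer, and Strohmer (2026, Section 3.1.3) give a recent treatment of that theorem.

We keep the dimension count and remove the decomposition. All that matters is whether $C$ stretches a vector by more than the tolerance, and a greedy choice of stretched vectors proves both halves of the result together. This choice is the one used to prove the law of inertia (Sylvester, 1852; Bognár, 1974). The main saving is in what the proof depends on, as we explain in Section 3.3.

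Section 2 defines the reductions under consideration. Section 3 proves the theorem, removes the eigenvectors from it, and compares the argument with earlier ones. Section 4 discusses related work. Two appendices, which the main proof does not use, treat sign constraints and the grid estimate.

## 2. Formulating Dimensionality Reduction

We first fix the class of programs and the meaning of maximality. Throughout, $\|\cdot\|$ is the Euclidean norm, $C$ is a real $m\times n$ matrix, $\bar\lambda\ge0$, and $\epsilon=\sqrt{\bar\lambda}$.

**Definition 1.** A *separable bilinear program*, with optimal value $f^*$, is a problem of the form

$$
\begin{aligned}
\text{maximize}\quad & f(w,x,y,z)=s_1^{\mathsf T}w+r_1^{\mathsf T}x+x^{\mathsf T}Cy+r_2^{\mathsf T}y+s_2^{\mathsf T}z\\
\text{subject to}\quad & (x,w)\in X,\qquad (y,z)\in Y.
\end{aligned}
\tag{1}
$$

**Assumption 2.** The sets $X$ and $Y$ are nonempty bounded polyhedra on which $\|x\|\le1$ and $\|y\|\le1$.

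This includes every feasible program that satisfies Assumptions 7 and 17 of Petrik and Zilberstein (2009).

**Definition 3.** A *linear reduction of dimensionality $d$* replaces the term $x^{\mathsf T}Cy$ in Eq. (1) by $\phi(x,Ly)$, where $L$ is a $d\times n$ matrix and $\phi$ is any real function. Let $\tilde f^*$ be the supremum of the new objective. The reduction has *error at most $\epsilon$* if $|f^*-\tilde f^*|\le\epsilon$ for all linear rewards and all $X,Y$ that satisfy Assumption 2.

Quantifying over all $X$ and $Y$ expresses that the reduction ignores the constraint structure. Sign constraints must count as part of that structure, since maximality is otherwise false (Appendix A). Allowing an arbitrary $\phi$, and not just a bilinear one, only strengthens the maximality claim.

The reductions we construct are projections. Let $W\subseteq\mathbb R^n$ be a subspace, let the columns of $N$ be a basis of $W$, and let $P=N(N^{\mathsf T}N)^{-1}N^{\mathsf T}$ be the orthogonal projection onto it. The *compression to $W$* replaces $x^{\mathsf T}Cy$ by $x^{\mathsf T}CPy$. It is a linear reduction of dimensionality $\dim W$, with $L=N^{\mathsf T}$.

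When $[F,G]$ is an orthogonal matrix, $W=\operatorname{span}F$, and $y=Fy_1+Gy_2$, the new term is $x^{\mathsf T}CFy_1$. This is the compressed program in Eq. (21) of Petrik and Zilberstein (2009). The constraint printed there as $y_1,y_2\ge\mathbf 0$ must be read as $Fy_1+Gy_2\ge\mathbf 0$, so that the change of variables preserves feasibility, as their proof requires.

## 3. Proving the Reduction Theorem

The argument concerns the sign of the quadratic form

$$
q(y)=\|Cy\|^2-\epsilon^2\|y\|^2=y^{\mathsf T}My,\qquad M=C^{\mathsf T}C-\bar\lambda I.
$$

Intuitively, a direction with $q\le0$ may be discarded, while a direction with $q>0$ must remain visible to the reduction.

### 3.1 Error Bound and Maximality

**Theorem 4** (Petrik & Zilberstein, 2009, Theorem 18). *Let $[F,G]$ be an orthogonal matrix of eigenvectors of $C^{\mathsf T}C$, where the $k$ columns of $F$ are those with eigenvalues greater than $\bar\lambda$. Then:*

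*(a) The compression to $\operatorname{span}F$ has error at most $\epsilon$.*

*(b) No linear reduction of dimensionality $d<k$ has error at most $\epsilon$.*

*Proof.* In the given basis, $q=\sum_i(\lambda_i-\bar\lambda)t_i^2$. The $k$-dimensional subspaces $U=W=\operatorname{span}F$ therefore satisfy

$$
q>0\ \text{ on }U\setminus\{\mathbf 0\},\qquad\qquad q\le0\ \text{ on }W^\perp.
\tag{2}
$$

We use nothing else about them.

(a) The discarded part $v=y-Py$ is the orthogonal projection of $y$ onto $W^\perp$. At every feasible point, the two objectives thus differ by

$$
|x^{\mathsf T}Cv|\le\|Cv\|\le\epsilon\|v\|\le\epsilon\|y\|\le\epsilon .
$$

Hence their maxima also differ by at most $\epsilon$.

(b) Since $d<\dim U$, some unit vector $y\in U$ solves $Ly=\mathbf 0$. By Eq. (2), $\|Cy\|>\epsilon$. Let $x=Cy/\|Cy\|$, and take the two programs without linear rewards whose only feasible points are $(x,y)$ and $(x,-y)$ respectively. Their optimal values are $\pm\|Cy\|$, but both reduced programs have the value $\phi(x,\mathbf 0)$. One of the two errors is at least $\|Cy\|>\epsilon$. $\square$

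Part (b) contains the form of maximality argued in the original proof. If $H$ has orthonormal columns and $\|CH\|_2\le\epsilon$, then discarding $\operatorname{span}H$ has error at most $\epsilon$, by the estimate in (a). So $H$ has at most $n-k$ columns, which is the number in $G$.

### 3.2 Reduction Without Eigenvectors

Theorem 4 takes an eigenbasis as given, and producing one requires the spectral theorem. However, the proof never uses that $U$ and $W$ are equal. Once they may differ, Algorithm 1 produces them directly. Its invariant is the first condition in Eq. (2), and its stopping rule is the second.

---

**Algorithm 1**: GreedyReduction($C,\bar\lambda$)

1. $M\leftarrow C^{\mathsf T}C-\bar\lambda I$ ; $\ j\leftarrow0$ ;
2. **while** some $u$ orthogonal to $Mu_1,\dots,Mu_j$ has $u^{\mathsf T}Mu>0$ **do** $\ j\leftarrow j+1$ ; $\ u_j\leftarrow u$ ;
3. **return** $W=\operatorname{span}\{Mu_1,\dots,Mu_j\}$

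---

**Theorem 5.** *For any choices of $u$, Algorithm 1 stops after $j\le n$ iterations. The compression to $W$ has dimensionality $j$ and error at most $\epsilon$. No linear reduction of smaller dimensionality has error at most $\epsilon$.*

*Proof.* The cross terms $u_i^{\mathsf T}Mu_l$ with $i\ne l$ vanish by construction. For $u=\sum_it_iu_i$ with $t\ne\mathbf 0$, this gives

$$
u^{\mathsf T}Mu=\sum_it_i^2\,q(u_i)>0 .
$$

In particular, $u\ne\mathbf 0$ and $Mu\ne\mathbf 0$. So $U=\operatorname{span}\{u_1,\dots,u_j\}$ and $W$ both have dimension $j$, which forces $j\le n$, and $q>0$ on $U\setminus\{\mathbf 0\}$. At termination, $q\le0$ on $W^\perp$. This is Eq. (2), and steps (a) and (b) above apply unchanged with $j$ in place of $k$. $\square$

Both $j$ and $k$ equal the least dimensionality that achieves error $\epsilon$. Every run therefore makes exactly $k$ iterations. The next example shows why the algorithm retains $Mu$ and not $u$.

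**Example 6.** *Let $C=[3,0]$ and $\epsilon=1$, so that $M=\operatorname{diag}(8,-1)$. The vector $u=(1,1)^{\mathsf T}$ has $q(u)=7$. Retaining $u$ would discard $(1,-1)^{\mathsf T}$, where $q=7$ as well, so the error would be too large. Retaining $Mu=(8,-1)^{\mathsf T}$ discards $(1,8)^{\mathsf T}$, where $q=-56$.*

*Remark* 7. The proof does not need a procedure for the test in line 2, but completing squares provides one. Let $b_1,\dots,b_r$ be a basis of the subspace being searched.

- If some $q(b_i)>0$, return $b_i$.
- Otherwise, if some $q(b_i)<0$, continue in the hyperplane $b_i^{\mathsf T}My=0$ of that subspace. Nothing is lost, because $q(y+tb_i)\le q(y)$ for $y$ in the hyperplane.
- If all $q(b_i)=0$, then either some $b_i\pm b_l$ has $q>0$, or $q$ vanishes on the subspace.

For rational $C$ and $\bar\lambda$, a maximal reduction is thus obtained exactly, in finitely many rational operations.

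### 3.3 Comparison with Earlier Proofs

The table lists what each route needs in order to obtain a reduction and prove it maximal.

| Step | Route through the SVD | Present route |
|---|---|---|
| Construction | Existence of the SVD, through compactness or the existence of eigenvalues | Arbitrary choices until none is left |
| Discarded directions are weak | Norm of the tail, by orthogonal invariance | The stopping rule |
| A subspace of strong directions exists | Expansion in singular vectors | Cross terms vanish |
| Passage to optimal values | Cauchy–Schwarz and a dimension count | The same |

The two tools in the last row are contained in the theorem itself. For $C=I$ and $\bar\lambda=1$, part (a) applied to one-point feasible sets states that $|x^{\mathsf T}y|\le1$ for unit vectors, which is the Cauchy–Schwarz inequality. That inequality also gives the step $\|v\|\le\|y\|$, because $\|v\|^2=v^{\mathsf T}y$. For $C=I$ and $\bar\lambda=0$, part (b) implies that a matrix $L$ with fewer rows than columns has a nonzero null vector, because an injective $L$ would admit an exact $\phi$. This is the dimension count.

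The improvement has a limit. For a reader who takes the eigenbasis for granted, Section 3.1 is a trimmed version of the classical argument, which is already short, and the gain in length is small. The substantive simplification is in Section 3.2, where one identity replaces the spectral theorem. Eigenvalues are then needed only to express the answer in the original terms.

## 4. Conclusion and Further Work

The error bound and the maximality of dimensionality reduction both follow from Eq. (2). A greedy loop establishes these conditions, and the resulting reduction is maximal even when competing reductions may process the retained coordinates nonlinearly.

The ingredients have precedents outside planning. The fact that a quadratic form is nonpositive on the orthogonal companion of a maximal positive definite subspace is standard in the theory of indefinite inner products (Bognár, 1974). Comparing two indistinguishable inputs $\pm y$ is standard in optimal recovery (Micchelli & Rivlin, 1977). The closest work to Section 3.2 is that of van der Veen (1994), who computes minimum-rank approximants within a spectral-norm tolerance by a generalized Schur algorithm, without an SVD. We therefore do not claim that such approximants are new. Our contribution is their short derivation and its use as a complete proof of the reduction theorem.

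The lower bound is a worst case over feasible sets. The feasible sets of decentralized MDPs are far from arbitrary, and it would be useful to know how much further their flow constraints allow the dimensionality to be reduced.

## Appendix A. Sign Constraints

Theorem 4(a) holds in particular for programs with $x,y\ge\mathbf 0$. The following example shows that a reduction designed only for those programs can beat the dimensionality in Theorem 4(b).

**Example 8.** *Let $C=cc^{\mathsf T}$ with $c=(1,-1)^{\mathsf T}/\sqrt2$, and let $1/2\le\epsilon<1$, so that $k=1$. Every nonnegative $x$ in the unit ball has $|c^{\mathsf T}x|\le1/\sqrt2$. Deleting the bilinear term altogether thus changes the value of a nonnegative program by at most $1/2\le\epsilon$.*

For bilinear reductions, the signs are worth at most a factor of two in the error. Letting $\epsilon\to1$ in Example 8 shows that this factor is sharp.

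**Proposition 9.** *If $\phi(x,Ly)=x^{\mathsf T}KLy$ and $d<k$, then some program with $x,y\ge\mathbf 0$ that satisfies Assumption 2 has $|f^*-\tilde f^*|>\epsilon/2$.*

*Proof.* Let $E=C-KL$. The unit vectors in the proof of Theorem 4(b) satisfy $x^{\mathsf T}Ey=\|Cy\|>\epsilon$. If the claim fails, then one-point programs give $|a^{\mathsf T}Eb|\le\frac\epsilon2\|a\|\|b\|$ for all $a,b\ge\mathbf 0$. Splitting $x$ and $y$ into positive and negative parts yields

$$
x^{\mathsf T}Ey\le\frac\epsilon2\,(\|x^+\|+\|x^-\|)(\|y^+\|+\|y^-\|)\le\frac\epsilon2\cdot\sqrt2\cdot\sqrt2=\epsilon,
$$

a contradiction. $\square$

## Appendix B. The Grid Estimate

Replacing the projection in step (a) by rounding gives the offline bound of Petrik and Zilberstein (2009, Theorem 21). We state it as the sufficient condition that their Lemma 22 supports, with the exponent $n$ applied to the whole fraction. The argument is a condensed form of theirs. A *best response* to $y'\in\mathbb R^n$ is a maximizer of $s_1^{\mathsf T}w+r_1^{\mathsf T}x+x^{\mathsf T}Cy'$ over $X$.

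**Proposition 10.** *Let Assumption 2 hold, let $y\ge\mathbf 0$ on $Y$, and let $\delta>0$. Divide $[0,1]^n$ into $p^n\ge(\|C\|_2\sqrt n/\delta)^n$ equal cubes, and let $\tilde X$ contain a best response to each center. Then for every $(y,z)\in Y$, some element of $\tilde X$ maximizes $f$ over $X$ to within $\delta$.*

*Proof.* The center $y'$ nearest to $y$ satisfies $\|y-y'\|\le\sqrt n/(2p)$. Replacing $x^{\mathsf T}Cy$ by $x^{\mathsf T}Cy'$ therefore changes the objective by at most $\delta/2$ everywhere on $X$. The best response to $y'$ maximizes the changed objective, so it loses at most $\delta$ in the original one. $\square$
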